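\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Counting Proof of the Capacity of the Noiseless Round Robin Covert Queueing Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghassami, Yekkehkhany and Kiyavash showed that, when no packets are dropped, the covert queueing channel between two users of a slotted round robin scheduler has capacity $\max_p h(p)/(1+p)\approx0.6942$ bits per slot. We give a short counting proof. The slots in which the receiver is kept waiting determine everything he observes, and no two of them are adjacent. Hence there is no need to identify an optimal receiver or to use typical sequences. The proof covers adaptive and randomized users, variable-length codes and vanishing error probability, and it gives the least error probability for every fixed deadline. We also consider packet drops, with a backlogged receiver and a sender who knows her queue length. There, the formula of the same authors holds for block codes with their signaling scheme, but is exceeded if the sender may retransmit.
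\end{abstract}

\begin{IEEEkeywords}
Covert queueing channel, round robin scheduler, channel capacity, Fibonacci numbers.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} two users take turns at one server, the traffic of each shows up in the delays of the other. If they cooperate, these delays can carry messages across a boundary that was meant to isolate them. The result is a covert queueing channel (CQC), a relative of the timing channel of Anantharam and Verd\'u \cite{AV}. Its capacity depends on the scheduling policy. For first-come-first-served scheduling it is about $0.8114$ bits per slot \cite{FCFS}. For round robin scheduling, the main theorem of Ghassami, Yekkehkhany and Kiyavash \cite[Theorem~1]{GYK} gives about $0.6942$, the logarithm of the golden ratio $\varphi=(1+\sqrt5)/2$.

The proof in \cite{GYK} has two stages. The first compares probing patterns to argue that an optimal receiver always has a packet waiting. This reduces the scheduler to a channel with two symbols, lasting one and two slots. The second stage converts symbols into slots, bounds the entropy of a codeword symbol by symbol, and builds a code from typical sequences.

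There is a classical shortcut for the second stage. Shannon \cite{Shannon} counted strings of symbols of unequal durations by a linear recurrence, and Millen \cite{Millen} and Moskowitz and Miller \cite{MM} applied his method to covert channels. Indeed, the value $\log\varphi$ for a round robin processor was known before \cite{GYK}; see the account in \cite[Section~II]{GK}. But this count starts from a given alphabet of symbols. To obtain the theorem of \cite{GYK}, in which the receiver chooses how to probe, one still needs the first stage. One must also allow for errors and for a constraint on the average length only.

Our proof removes the first stage. We count the patterns of slots in which the receiver \emph{waits}, instead of those in which he is served. Whatever the users do, such a pattern is made of the blocks $0$ and $01$, and it determines what the receiver sees. Conversely, every such pattern can be produced and observed. One set of strings therefore gives both halves of the theorem.

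This change of viewpoint is our contribution to the proof, and the other ingredients are known. The recurrence is Shannon's, and the signaling scheme is that of \cite{GYK}. Gong and Kiyavash \cite[Section~IV-C]{GK} noted that a user who probes without pause is served at least every second slot. Bounding a guessing probability by the number of possible observations is standard in quantitative information flow \cite{Smith}.

The paper contains the following.
\begin{itemize}
\item A self-contained proof of the noiseless capacity theorem, for arbitrary strategies of both users (Section~\ref{sec:coding}).
\item As a by-product, the least error probability of the noiseless channel for every fixed deadline and number of messages (Section~\ref{sec:finite}).
\item A proof that, under the assumptions of \cite[Section~V]{GYK}, the formula given there for packet drops needs a restriction on the sender (Section~\ref{sec:noisy}). The main proof does not depend on this part.
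\end{itemize}

\section{System Model}
\label{sec:model}

We use the model of \cite{GYK}. The sender Alice and the receiver Bob have separate queues, both initially empty. At the start of each slot $1,2,\dots$, each of them may send one packet. Serving a packet takes one slot, at the end of which its owner is notified. The scheduler works in \emph{rounds}. It inspects the queues after the arrivals in the first slot of a round, and acts as follows.
\begin{itemize}
\item[(a)] If both are empty, the round is one idle slot.
\item[(b)] If exactly one is nonempty, the round is one slot, given to that queue.
\item[(c)] If both are nonempty, the round has two slots, the first for Bob and the second for Alice.
\end{itemize}
For stability, the users together must send fewer than one packet per slot on average. No packets are dropped until Section~\ref{sec:noisy}.

Alice holds a message $W$, uniform on $\{1,\dots,M\}$. Let $U$, independent of $W$, collect all the private and shared randomness of the users. Put $D_i=1$ if Bob is served in slot $i$, and $D_i=0$ otherwise, and write $D^t=D_1\cdots D_t$. Alice acts on the basis of $W$, $U$ and her notifications. Bob's action in slot $i$ is any function of $U$ and $D^{i-1}$.

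The transmission lasts $T$ slots, where $T$ may be any function of $(W,U)$. Bob's estimate $\hat W$ is a function of $(U,T,D^T)$. Thus he may even be told when the transmission ends. Our noiseless code has constant $T$ and uses no randomness, so these allowances only strengthen the converse.

\section{Coding Theorem}
\label{sec:coding}

Logarithms are to base $2$, and $h$ is the binary entropy function. As in \cite{GYK}, rate is measured against average duration.

\begin{definition}
An $(n,M,\epsilon)$-code is a choice of strategies, duration and estimate as above, with $\mathbb E[T]=n$ and $P(\hat W\ne W)\le\epsilon$.
\end{definition}

\begin{definition}
A rate $R$ is achievable if there is a sequence of $(n,M,\epsilon)$-codes with $M\ge2^{nR}$, $n\to\infty$ and $\epsilon\to0$. The capacity $C$ is the supremum of the achievable rates.
\end{definition}

Let $S_t$ be the set of strings of length $t$ that are concatenations of the blocks $0$ and $01$. Then $|S_0|=|S_1|=1$, and removing the last block gives $|S_t|=|S_{t-1}|+|S_{t-2}|$. Since $\varphi^2=\varphi+1$, induction gives
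\begin{equation}
\label{eq:count}
\varphi^{t-1}\le|S_t|\le\varphi^t .
\end{equation}

Put $Z_i=1$ if Bob has a packet in his queue during slot $i$ but is not served, and $Z_i=0$ otherwise. We call $Z^t$ his \emph{waiting record}.

\begin{lemma}
\label{lem:record}
Fix any strategies and any value of $U$. For every $t$, the record $Z^t$ lies in $S_t$ and determines $D^t$.
\end{lemma}

\begin{proof}
Bob can wait only in the second slot of a round of type (c). So each round, complete or cut short, adds $0$, $00$ or $01$ to the record, and $Z^t\in S_t$.

We recover $D^t$ by induction. The string $D^{i-1}$ tells us how many packets Bob has sent up to and including slot $i$, and how many were served before it. Hence it tells us whether he has a packet in slot $i$. Finally, $D_i=1$ exactly when he has one and $Z_i=0$.
\end{proof}

\begin{example}
In four slots the only possible records are $0000$, $0100$, $0010$, $0001$ and $0101$. However Bob probes, he can tell at most five messages apart.
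\end{example}

\begin{theorem}[{\cite[Theorem~1]{GYK}}]
\label{thm:main}
The noiseless round robin CQC has capacity
\[
C=\log\varphi=\max_{0\le p\le1}\frac{h(p)}{1+p},
\]
and the maximum is attained at $p=(3-\sqrt5)/2$.
\end{theorem}

Appendix~\ref{app:main} derives the theorem from \eqref{eq:count} and Lemma~\ref{lem:record}.

\section{Finite-length Codeword Regime}
\label{sec:finite}

For a fixed deadline the count is exact. Note that $|S_t|$ is the Fibonacci number $F_{t+1}$, where $F_1=F_2=1$.

\begin{corollary}
\label{cor:finite}
Suppose that the channel is noiseless and Bob must decide at the end of slot $t$. The least error probability with $M$ messages is $\max\{0,\,1-F_{t+1}/M\}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:record}, for each value of $U$ the estimate takes at most $|S_t|$ values. So at most $|S_t|$ messages are decoded correctly. The code of Appendix~\ref{app:main} delivers $\min\{M,|S_t|\}$ of the messages correctly by the end of slot $t$.
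\end{proof}

In particular, with a fixed deadline $t$ and $M\ge2^{tR}$, the probability of correct decoding is at most $2^{-t(R-\log\varphi)}$.

\section{Noisy Channel Case}
\label{sec:noisy}

Now let each of Alice's packets be dropped independently with probability $\delta$. We adopt the two assumptions used in \cite[Section~V]{GYK}: Bob's backlog never runs out, so that his own drops play no role, and Alice learns her queue length at the end of each slot. Put $Y_j=1$ if round $j$ is of type (c), and $Y_j=0$ otherwise. The round lasts $1+Y_j$ slots. Bob is served exactly in the first slot of each round, so he observes the $Y_j$.

In the signaling scheme of \cite{GYK}, Alice sends a packet in the first slot of round $j$ if the $j$th bit $X_j$ of her codeword is $1$, and sends nothing else. Call this \emph{single-attempt signaling}. It produces a timed Z-channel, as studied by Moskowitz, Greenwald and Kang \cite{MGK}. Theorem~6 of \cite{GYK} gives the capacity of the noisy CQC as
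\begin{equation}
\label{eq:noisy}
C_\delta=\max_{0\le p\le1}\frac{h((1-\delta)p)-p\,h(\delta)}{1+(1-\delta)p}.
\end{equation}
Unlike Theorem~\ref{thm:main}, this formula does not hold for arbitrary strategies. The second slot of a round of type (c) gives Alice an extra chance to deliver her next packet.

\begin{theorem}
\label{thm:noisy}
Let $0<\delta<1$, and make the two assumptions above.
\begin{itemize}
\item[(i)] For codes with a fixed number of rounds and single-attempt signaling, the supremum of the achievable rates is $C_\delta$.
\item[(ii)] If Alice may retransmit, some rate strictly above $C_\delta$ is achievable.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:noisy}. Part (i) uses the standard argument, as in \cite[Appendix~G]{GYK}, and is included for completeness.

\section{Conclusion}

Round robin scheduling of two users never keeps the receiver waiting in two consecutive slots, and without noise his waiting slots are all that he learns. These two facts give the capacity $\log\varphi$ and the exact performance under a fixed deadline. With packet drops and the assumptions of Section~\ref{sec:noisy}, formula \eqref{eq:noisy} is a strict lower bound on the capacity for an unrestricted sender. We have not determined that capacity.

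\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\noindent\textbf{Converse:}
Take an $(n,M,\epsilon)$-code and an integer $t\ge1$, and fix the value of $U$. By Lemma~\ref{lem:record}, the string $Z^T$, whose length is $T$, determines $\hat W$. So correctly decoded messages have distinct records, and by \eqref{eq:count} at most $\sum_{i=0}^{t-1}\varphi^i<\varphi^{t+1}$ of them have $T<t$. Averaging over $U$ and applying Markov's inequality,
\[
1-\epsilon\le P(\hat W=W,\,T<t)+P(T\ge t)\le\frac{\varphi^{t+1}}{M}+\frac nt .
\]
Suppose $M\ge2^{nR}$ with $R>\log\varphi$. Fix $a>1$ with $a\log\varphi<R$, and take $t=\lceil an\rceil$. As $n\to\infty$, the right side tends to $1/a<1$, so $\epsilon$ cannot tend to $0$. Hence $C\le\log\varphi$.

\medskip
\noindent\textbf{Achievability:}
Use $S_t$ as the codebook. In slots $1,\dots,t$, Bob sends a packet whenever his queue is empty. Alice reads her codeword $z$ block by block. For $0$ she is silent for one slot. For $01$ she sends a packet in the first slot and is silent in the second. Each block is then one round, of type (b) or (c) respectively, and leaves her queue empty. So Bob is served in slot $i$ exactly when $z_i=0$, and he reads $z$ without error.

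At most $t+1$ packets have been sent, and at most one remains. Two further silent slots therefore empty the system and meet the stability constraint. By \eqref{eq:count}, the rate is at least $\frac{t-1}{t+2}\log\varphi$. Hence $C\ge\log\varphi$.

\medskip
\noindent\textbf{The entropy formula:}
For $0<p<1$, concavity of the logarithm gives
\begin{align*}
h(p)-(1+p)\log\varphi
&=(1-p)\log\frac{\varphi^{-1}}{1-p}+p\log\frac{\varphi^{-2}}{p}\\
&\le\log(\varphi^{-1}+\varphi^{-2})=0,
\end{align*}
with equality at $p=\varphi^{-2}=(3-\sqrt5)/2$. Since $h(0)=h(1)=0$, the maximum of $h(p)/(1+p)$ is $\log\varphi$.\qed

\section{Proof of Theorem \ref{thm:noisy}}
\label{app:noisy}

We use the channel coding theorem with an input cost \cite[Chapter~6]{CK}. Consider a memoryless channel with finite alphabets, a random input $X$ with output $Y$, a cost $c\ge0$ on input letters, and $\eta>0$. For large $m$ there are codes of length $m$ with at least $2^{m(I(X;Y)-\eta)}$ codewords, each of total cost at most $m(\mathbb E[c(X)]+\eta)$, whose error probability tends to $0$. We take $c(x)$ to be the expected number of slots used by the letter $x$, and add one final slot so that Bob sees the end of the last round. Then every rate below $I(X;Y)/\mathbb E[c(X)]$ is achievable.

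\medskip
\noindent\textbf{Part (i):}
The channel from $X_j$ to $Y_j$ is memoryless. It preserves $0$, and turns $1$ into $0$ with probability $\delta$. If $P(X_j=1)=p$, the ratio in \eqref{eq:noisy} equals $I(X_j;Y_j)/\mathbb E[1+Y_j]$. For a code with $m$ rounds, Fano's inequality therefore gives
\begin{align*}
(1-\epsilon)\log M-1&\le\sum_{j=1}^m I(X_j;Y_j)\\
&\le C_\delta\sum_{j=1}^m\mathbb E[1+Y_j]\le C_\delta\,n .
\end{align*}
This is the converse. Achievability follows from the coding theorem above.

\medskip
\noindent\textbf{Part (ii):}
Group the rounds in pairs. One pair carries a letter $X=(A,B,B')\in\{0,1\}^3$ and has output $Y=(Y_1,Y_2)$. In the first round Alice signals $A$ by a single attempt. If $Y_1=0$, she signals $B$ in the second round in the same way.

If $Y_1=1$, she signals $B'$ instead. For $B'=0$ she sends nothing more. For $B'=1$ she sends a packet in the second slot of the first round, and, only if it is dropped, another in the first slot of the second round. Both attempts fail with probability $\delta^2$. Her queue lengths tell her all she needs to follow this rule. Her queue is empty after each pair, so the channel from $X$ to $Y$ is memoryless.

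Let $p$ attain the maximum in \eqref{eq:noisy}. Since $C_\delta>0$, we have $p>0$. Put $q=(1-\delta)p$. Let $A,B,B'$ be independent bits with means $p$, $p$ and $p/(1+\delta)$. As $(1-\delta^2)p/(1+\delta)=q$, the outputs $Y_1,Y_2$ are independent bits of mean $q$. Thus $H(Y)=2h(q)$ and $\mathbb E[c(X)]=2(1+q)$, while
\[
H(Y\mid X)=p\,h(\delta)+(1-q)\,p\,h(\delta)+\frac{qp}{1+\delta}\,h(\delta^2).
\]
It follows that
\[
\frac{I(X;Y)}{\mathbb E[c(X)]}
=C_\delta+\frac{pq}{2(1+q)}\left(h(\delta)-\frac{h(\delta^2)}{1+\delta}\right).
\]
The last factor is positive. Indeed, $(1+\delta)h(\delta)$ is the entropy of the distribution $(1-\delta,\ \delta(1-\delta),\ \delta^2)$, and merging its first two outcomes strictly lowers the entropy to $h(\delta^2)$.\qed

\end{document}
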